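# A Short Proof of the Stability of the Endemic Equilibrium of a Discrete-Time Networked SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the discrete-time susceptible-infected-susceptible (SIS) model on a strongly connected network, above the epidemic threshold. Suppose that at each node the sampling period, multiplied by the sum of the curing rate and the incoming infection rates, is at most one. Liu, Cui, Li, and Buss proved that the endemic equilibrium is then asymptotically stable and attracts every nonzero state of the unit cube. We give a short, self-contained proof of their theorem, including the existence and uniqueness of the equilibrium. The matrix that propagates the error is entrywise smaller, by a fixed factor, than the matrix that propagates the state. Since the state is bounded, the error decays geometrically, at a rate that is the same for all nonzero initial conditions.

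*Keywords:* SIS model, endemic equilibrium, exponential stability, relative error

## 1. INTRODUCTION

Networked SIS models describe infections that spread between agents or groups and confer no immunity. Each node carries an infection level, which its neighbors raise and curing lowers. Above a spectral threshold there is a nonzero steady state, called the endemic equilibrium, and the basic question is whether every outbreak settles there. Lajmanovich and Yorke (1976) showed that it does in continuous time. In discrete time, large transition rates can produce sustained oscillations (Ahn and Hassibi, 2013). For the Euler-discretized model of Paré et al. (2018), Liu et al. (2020, Theorem 1) proved convergence under a bound on the sampling period. This paper gives a simpler proof of that theorem under the same hypotheses.

### 1.1 Related Work

Paré et al. (2018) determined the equilibria of the model. Prasse and Van Mieghem (2019) proved local stability of the endemic equilibrium $x^*$. They also proved exponential convergence from below, with a rate that depends on a lower bound for the trajectory. Two routes to the global result are known.

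The first is that of Liu et al. (2020). They take $x^*$ from Paré et al. (2018), bound its entries, and dominate the error by an auxiliary time-varying system. They then construct a matrix of spectral radius one, use its left Perron vector to define a Lyapunov function, and apply LaSalle's principle. Cui et al. (2024) extend the result to layered networks.

The second route is the theory of order-preserving sublinear maps (Krasnosel'skii, 1964; Zhao, 1996). Ahn and Hassibi (2013) and Azizan Ruhi et al. (2016) use monotonicity and concavity for a closely related epidemic map. Written out in full, this method constructs increasing trajectories near the origin and a decreasing one from above. It identifies their limits by a uniqueness argument, squeezes the other trajectories between them, and then checks Lyapunov stability. The shortest treatment of the present model known to us, by Gracy et al. (2023, Theorem 3), is also based on monotonicity. It assumes positive curing rates, and it cites both the classification of the equilibria and a general convergence theorem for strongly order-preserving maps.

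### 1.2 Contribution

We measure the error against the *current state*. Under the hypotheses of Liu et al. (2020), which are strong connectivity and Assumptions 1–4 below, the relative error

$$\max_i \frac{|x_i-x_i^*|}{x_i}$$

of a positive state shrinks by a fixed factor at every step. This follows from a single entrywise comparison of two matrices, and it gives uniqueness, Lyapunov stability, global attraction, and a convergence rate together. The proof does not use the Perron–Frobenius theorem, an invariance principle, or a convergence theorem for monotone systems. It also needs no estimate that keeps trajectories away from the origin.

The supporting tools are not new. The existence of $x^*$ is obtained by the classical monotone iteration; see Krasnosel'skii (1964) and, for SIS models, Mei et al. (2017). The midpoint formula (4) holds for all quadratic maps, and Etessami et al. (2012, Lemma 3.3) use it for branching processes. Distances based on componentwise ratios appear in Thompson (1963), and dividing by the state is the familiar substitution that linearizes the logistic differential equation. What we claim as new, as far as we know, is the comparison (7) and the resulting uniform contraction in Proposition 1.

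Section 2 sets up the model, and Section 3 proves the theorem. Section 4 contains two illustrations, which the proof does not use.

*Notations:* For vectors and matrices, $\le$ and $|\cdot|$ are taken entrywise. We write $x\gg\mathbf 0$ if all entries of $x$ are positive. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$, the maximum norm is $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $\mathbb N=\{0,1,2,\dots\}$.

## 2. PRELIMINARIES AND MODEL DESCRIPTION

This section fixes the network and the model and records their elementary properties.

### 2.1 Graph Theory

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,N\}$ with nonnegative adjacency matrix $A=[a_{ij}]$, where $a_{ij}>0$ means that an edge leads from $j$ to $i$. Throughout the paper, $\mathcal G$ is strongly connected. Hence some edge leaves each nonempty proper subset of $\mathcal V$.

### 2.2 A Property of Nonnegative Matrices

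Only one spectral fact is needed.

*Lemma 1.* For every nonnegative square matrix $M$, there is a nonzero vector $v\ge\mathbf 0$ with $Mv\ge\rho(M)v$.

**Proof.** Take a complex eigenvector $u$ whose eigenvalue has modulus $\rho(M)$. Then $M|u|\ge|Mu|=\rho(M)|u|$. ∎

### 2.3 Networked Discrete-Time SIS Model

Node $i$ has infection rate $\beta_i$, curing rate $\delta_i$, and infection level $x_i(k)$ at time $k$. With $\beta_{ij}=\beta_i a_{ij}$ and sampling period $h$, the model is

$$x_i(k+1)=x_i(k)+h\Big((1-x_i(k))\sum_{j=1}^N\beta_{ij}x_j(k)-\delta_i x_i(k)\Big).\tag{1}$$

Let $B=[\beta_{ij}]$ and $D=\operatorname{diag}(\delta_1,\dots,\delta_N)$. The following hypotheses are those of Liu et al. (2020).

*Assumption 1.* $x(0)\in[0,1]^N$.

*Assumption 2.* $\beta_i>0$ and $\delta_i\ge0$ for all $i$.

*Assumption 3.* $h>0$ and $h(\delta_i+\sum_j\beta_{ij})\le1$ for all $i$.

*Assumption 4.* $\rho(I-hD+hB)>1$.

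Put $W=hB$ and $d_i=h\delta_i$. No row of $W$ vanishes: this follows from strong connectivity if $N\ge2$, and from Assumption 4 if $N=1$. Thus $0<(W\mathbf 1)_i\le1-d_i\le 1$. The model becomes $x(k+1)=f(x(k))$, where

$$f_i(x)=x_i(1-d_i)+(1-x_i)(Wx)_i .\tag{2}$$

The Jacobian of $f$ at $p$ is

$$J(p)=\operatorname{diag}(\mathbf 1-d-Wp)+\operatorname{diag}(\mathbf 1-p)\,W.\tag{3}$$

For $p\in[0,1]^N$, both $\mathbf 1-d-Wp$ and $\mathbf 1-p$ lie in $[0,1]^N$, so $J(p)\ge0$. Since $f$ is quadratic,

$$f(x)-f(y)=J\Big(\frac{x+y}{2}\Big)(x-y).\tag{4}$$

To check (4), apply the identity $ab-a'b'=\frac{b+b'}2(a-a')+\frac{a+a'}2(b-b')$ to the product $x_i(Wx)_i$.

*Lemma 2.* Under Assumptions 1–4:

i) $f$ maps $[0,1]^N$ into itself and preserves the order $\le$ on this set.

ii) A positive entry of $x(k)$ stays positive. If $x(0)\ne\mathbf 0$, then $x(k)\gg\mathbf 0$ for all $k\ge N-1$.

**Proof.** By (2), $f_i(x)$ is a convex combination of $1-d_i\in(0,1]$ and $(Wx)_i\in[0,1]$, so it lies in $[0,1]$. Order is preserved by (4), because $J\ge0$.

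The same combination is positive if $x_i>0$, and it equals $(Wx)_i$ if $x_i=0$. Hence the set $\{i:x_i(k)>0\}$ keeps its nodes and acquires their out-neighbors at each step. If it is nonempty, it therefore grows strictly until it equals $\mathcal V$. ∎

## 3. MAIN RESULTS

We first construct an endemic equilibrium. Its uniqueness will follow from the convergence proof.

*Lemma 3.* Under Assumptions 1–4, the model has an equilibrium $x^*\in(0,1]^N$.

**Proof.** Let $M=I-hD+W\ge0$ and $\rho=\rho(M)>1$. Scale the vector $v$ of Lemma 1 so that $v_i\le1-1/\rho$ for all $i$. By (2),

$$f_i(v)\ge(1-v_i)(Mv)_i\ge(1-v_i)\rho\, v_i\ge v_i .$$

By Lemma 2 i), the trajectory starting at $v$ is nondecreasing and bounded by $\mathbf 1$. Its limit $x^*\ge v$ is a nonzero fixed point of the continuous map $f$. Lemma 2 ii), applied with $x(0)=x^*$, gives $x^*\gg\mathbf 0$. ∎

### 3.1 Contraction for Positive Initial Conditions

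Fix $x^*$ as in Lemma 3. Since $x^*\gg\mathbf 0$ and no row of $W$ vanishes, we have

$$c:=\tfrac12\min_i\min\{x_i^*,(Wx^*)_i\}\in(0,\tfrac12].\tag{5}$$

For $x\gg\mathbf 0$, define the relative error

$$V(x)=\max_i\frac{|x_i-x_i^*|}{x_i}.\tag{6}$$

It is the least number $r$ such that $|x-x^*|\le r x$.

*Proposition 1.* Under Assumptions 1–4, $V(f(x))\le(1-c)V(x)$ for every $x\in(0,1]^N$.

**Proof.** Apply (4) with $y$ equal to each of the equilibria $\mathbf 0$ and $x^*$:

$$f(x)=J\Big(\frac x2\Big)x,\qquad f(x)-x^*=J\Big(\frac{x+x^*}2\Big)(x-x^*).$$

When $p$ moves from $x/2$ to $(x+x^*)/2$, the vectors $\mathbf 1-d-Wp$ and $\mathbf 1-p$ in (3) decrease by $Wx^*/2$ and $x^*/2$, respectively. Each of their entries thus decreases by at least $c$. Since $t-c\le(1-c)t$ for $t\le1$, we get

$$0\le J\Big(\frac{x+x^*}2\Big)\le(1-c)\,J\Big(\frac x2\Big).\tag{7}$$

Together with $|x-x^*|\le V(x)\,x$, this gives

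$$|f(x)-x^*|\le(1-c)V(x)\,J\Big(\frac x2\Big)x=(1-c)V(x)\,f(x).\qquad∎$$

### 3.2 Global Stability

The theorem of Liu et al. (2020) now follows, together with a rate. As in Assumption 1, the state space is $[0,1]^N$.

*Theorem 1.* Let $\mathcal G$ be strongly connected and let Assumptions 1–4 hold. Then the model (1) has exactly one nonzero equilibrium $x^*$ in $[0,1]^N$. It satisfies $x^*\gg\mathbf 0$ and is asymptotically stable, with domain of attraction $[0,1]^N\setminus\{\mathbf 0\}$. More precisely, with $c$ and $V$ as in (5) and (6), and $m=\min_i x_i^*$:

i) If $x(0)\ne\mathbf 0$, then
$$\|x(k)-x^*\|\le(1-c)^{k-N+1}\,V(x(N-1))\qquad\text{for all }k\ge N-1.$$

ii) If $\|x(0)-x^*\|\le m/2$, then
$$\|x(k)-x^*\|\le\frac2m(1-c)^k\,\|x(0)-x^*\|\qquad\text{for all }k\in\mathbb N.$$

iii) The disease-free equilibrium $\mathbf 0$ is unstable, and $x(k)\to\mathbf 0$ if and only if $x(0)=\mathbf 0$.

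**Proof.** Suppose $x(s)\gg\mathbf 0$. For $k\ge s$, Lemma 2 gives $x(k)\in(0,1]^N$, so Proposition 1 yields

$$\|x(k)-x^*\|\le V(x(k))\le(1-c)^{k-s}\,V(x(s)).$$

For i), take $s=N-1$, which Lemma 2 ii) allows. For ii), take $s=0$ and use $x_i(0)\ge m/2$ in (6). Statement ii) gives Lyapunov stability. By i), every trajectory with $x(0)\neq\mathbf 0$ converges to $x^*$. This excludes any other nonzero equilibrium and, since $f(\mathbf 0)=\mathbf 0$, proves iii). ∎

*Remark 1.* Liu et al. (2020) call the disease-free equilibrium stable precisely when $x(0)=\mathbf 0$, and statement iii) makes that clause precise. Their no-overshoot property is contained in Lemma 2 i): since $f(x^*)=x^*$, each of the inequalities $x\le x^*$ and $x\ge x^*$ persists along trajectories.

*Remark 2.* Assumption 2 permits $\delta_i=0$, which forces $x_i^*=1$. The matrices in the original proof contain the quotient $h\delta_i/(1-x_i^*)$, which is then undefined. The proof above covers this case without change, and it also covers equality in Assumption 3.

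## 4. NUMERICAL EXAMPLES

Both examples are computed exactly. The first shows why the error is divided by the state. Suppose that all rows of $W$ sum to $b$ and that $d=\gamma\mathbf 1$, where $0\le\gamma<b$ and $b+\gamma\le1$. Then $x^*=(1-\gamma/b)\mathbf 1$. For $x=t\mathbf 1$ with $0<t\le1$,

$$f(x)-x^*=(1-bt)(x-x^*),\qquad f(x)=(1-bt+b-\gamma)\,x .$$

In any fixed norm, the error is multiplied by $1-bt$, which tends to one as $t\to0$. So no norm of the error contracts uniformly. The relative error $V$, however, is multiplied by

$$\frac{1-bt}{1-bt+b-\gamma}\le\frac1{1+b-\gamma}<1 .$$

Near the origin, the growth of the state compensates for the slow decay of the error.

The second example contains both boundary cases of Remark 2. Take two nodes with $a_{12}=a_{21}=1$ and no loops, and let $h=1$, $\beta_1=\beta_2=1/2$, $\delta_1=0$, and $\delta_2=1/2$. Then $\rho(I-hD+hB)=(3+\sqrt5)/4>1$, $x^*=(1,1/2)^\top$, and $c=1/8$. Table 1 lists the first steps of one trajectory. The second coordinate initially moves away from its equilibrium value, but each ratio of successive values of $V$ is below $7/8$, as Proposition 1 requires.

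Table 1. A trajectory of the two-node model

| $k$ | $x_1(k)$ | $x_2(k)$ | $V(x(k))$ | $V(x(k))/V(x(k-1))$ |
|---|---|---|---|---|
| 0 | $0$ | $1/2$ | – | – |
| 1 | $1/4$ | $1/4$ | $3$ | – |
| 2 | $11/32$ | $7/32$ | $21/11$ | $7/11$ |
| 3 | $851/2048$ | $499/2048$ | $1197/851$ | $627/851$ |

## 5. CONCLUSION

On a strongly connected network and under Assumptions 1–4, the stability theorem of Liu et al. (2020) reduces to the entrywise inequality (7). The same inequality gives uniqueness of the endemic equilibrium and a geometric rate common to all nonzero trajectories. Assumption 3 is what keeps the Jacobian nonnegative on the cube, and we make no claim for longer sampling periods.
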